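\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator*{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\newcommand{\cond}[2]{\par\smallskip\noindent
\begin{tabular}{c|p{0.85\textwidth}}$(C_{#1})$ & #2\end{tabular}\par}

\begin{document}

\title{A Hahn--Banach Approach to Stable Strong Duality for\\ Vector Optimization Problems: A Short Proof}
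\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh and Long characterized stable strong duality for a vector problem given by a perturbation mapping, and established it for convex mappings under each of seven regularity conditions. We give a short, self-contained proof of these results in their full generality. The characterization follows from one observation on weak lower bounds. For the sufficient conditions, we cut the epigraph of the perturbation mapping along a line in the objective space and apply the algebraic Hahn--Banach theorem. It then remains to check that one linear functional is continuous. The proof also shows that the objective space need not be complete or first countable, and that under one of the seven conditions the zero operator is already a multiplier.

\medskip\noindent
{\bf Keywords}\quad Vector optimization $\cdot$ perturbation mappings $\cdot$ weak infimum $\cdot$ vector Farkas lemmas $\cdot$ stable strong duality

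\noindent
{\bf Mathematics Subject Classification}\quad 49N15 $\cdot$ 90C25 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 90C48
\end{abstract}

\section{Introduction}

The subject of this paper is the family of vector problems
\[
({\rm P}^L)\qquad \winf_{x\in X}\,[\Phi(x,0_Z)-L(x)],\qquad L\in\LL(X,Y).
\]
Here $X,Y,Z$ are real locally convex Hausdorff spaces, $\Phi\colon X\times Z\to Y\cup\{+\infty_Y\}$ is a perturbation mapping, and the weak infimum refers to a convex cone $K\subset Y$ with nonempty interior.

Duality based on weak infima goes back to Nieuwenhuis \cite{N80} and Tanino \cite{T88,T92}. See the books \cite{BGW09,L11}, and see \cite{CDLP,DGLL,DLrep} for its link with epigraphs of conjugate mappings and vector Farkas lemmas. Dinh and Long \cite{DL} attach to $({\rm P}^L)$ a \emph{dual} and a \emph{loose dual problem},
\[
({\rm D}^L)\quad \wsup_{T\in\LL_\Phi}\,[-\Phi^*(L,T)],\qquad\qquad
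({\rm D}^L_\ell)\quad \wsup_{T\in\LL_\Phi^+}\,[-\Phi^*(L,T)],
\]
the second of which admits only positive operators. Their main result \cite[Theorems 4.2--4.4]{DL} has two parts. Firstly, strong duality holds for all the pairs $({\rm P}^L)$--$({\rm D}^L)$ if and only if
\begin{equation}\label{eq:intro}
\epi\Phi(\cdot,0_Z)^*=\bigcup_{T\in\LL_\Phi}\epi\Phi^*(\cdot,T).
\end{equation}
Secondly, \eqref{eq:intro} holds when $\Phi$ is $K$-convex and satisfies one of seven conditions $(C_1)$--$(C_7)$. Both parts have versions for the loose dual problem.

The proof in \cite{DL} is the only one we know in this generality. Its first part draws on a calculus of weak suprema and partition-style sets developed in earlier papers. Its second part runs a separation argument for three different convex subsets of $Y\times Z$. Each time one must find an interior point, show that a given point is not interior, and prove that the separating functional has a strict sign on $\inte K$. The conditions $(C_4)$ and $(C_5)$ are reduced to $(C_1)$, by a polytope construction and by an open mapping theorem for vector mappings, respectively.

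We prove the whole result again, with three simplifications. Firstly, each weak infimum is replaced by the set of weak lower bounds. Then \eqref{eq:intro} says that a set is the union of certain subsets, and the characterization takes a few lines. Secondly, we fix $k\in\inte K$ and work with the single convex set
\[
\{(t,z)\in\RR\times Z:\ \Phi(x,z)-L(x)\leqq_K y+tk\ \text{ for some }x\in X\}.
\]
Any continuous linear minorant $z^*$ of this set gives a multiplier $z^*(\cdot)k$. No functional on $Y$ appears, so the three verifications just mentioned are not needed. Thirdly, the minorant is constructed algebraically and its continuity is checked afterwards. This check is immediate except under $(C_5)$, where it is the classical open mapping argument. We include that argument, so that the only outside tools are the Hahn--Banach theorem and elementary facts on topological vector spaces.

The ingredients have well-known sources. Moving along a line $y+\RR k$ is the scalarization idea of Pascoletti and Serafini \cite{PS84} and of Gerth (Tammer) and Weidner \cite{GW90}. Nonlinear scalarizations are applied to other vector dual problems in \cite{BG11,BGW07}. Multipliers of the form $z^*(\cdot)k$ occur in \cite{BGW09,HLRT,L11} and in \cite{DL} itself, and sections in the direction $k$ of epigraphs of \emph{conjugate} mappings are studied in \cite{DLsec}. The three lemmas of Section 2 are also known in substance. Our contribution is the short derivation of the theorem from them, together with the weaker hypotheses listed in Remark \ref{rem:cond}.

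Section 2 contains the notation and the lemmas. In Section 3 we prove \eqref{eq:intro} and the associated vector Farkas lemmas. Section 4 treats stable strong duality. The open mapping argument is given in the Appendix.

\section{Preliminaries and Three Lemmas}

\subsection{Notation}

We write $\LL(X,Y)$ for the continuous linear operators from $X$ to $Y$, and $Z^*:=\LL(Z,\RR)$. The symbols $\lin$, $\ri$ and $\icr$ denote the linear hull, the relative interior and the intrinsic core. For a convex set $D\ni0$, the relation $0\in\icr D$ means that $D$ is absorbing in $\lin D$, and it follows from $0\in\ri D$. A locally convex space is \emph{barreled} if its closed convex absorbing subsets are neighborhoods of the origin. All cones contain the origin.

\medskip
$\bullet$ \emph{Orderings.} Let $K\ne Y$ be a closed convex cone with nonempty interior, and let $S\subset Z$ be a convex cone. We write $y\leqq_K y'$ if $y'-y\in K$, and $y<_Ky'$ if $y'-y\in\inte K$. Recall that $K+\inte K=\inte K$. \emph{A vector $k\in\inte K$ is fixed throughout.} As $k+(y-v)/t\to k$ when $t\to+\infty$, any $v,y\in Y$ satisfy
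\begin{equation}\label{eq:unit}
v<_K y+tk\quad\text{for all sufficiently large }t.
\end{equation}
Put $Y^\infty:=Y\cup\{+\infty_Y\}$ and $Y^\bullet:=Y^\infty\cup\{-\infty_Y\}$, where $+\infty_Y$ lies strictly above, and $-\infty_Y$ strictly below, every other element. Adding a vector to $\pm\infty_Y$ leaves it unchanged.

\medskip
$\bullet$ \emph{Weak infima} \cite{BGW09,T92}. For $M\subset Y^\bullet$, the set $\winf M$ consists of the $\bar v\in Y^\bullet$ with two properties: no $v\in M$ satisfies $v<_K\bar v$, and whenever $\bar v<_K\tilde v\in Y^\bullet$, some $v\in M$ satisfies $v<_K\tilde v$. Further, $\wsup M:=-\winf(-M)$ and
\[
\wmax M:=M\cap\wsup M=\{\bar v\in M:\ \bar v\not<_K v\ \text{ for all }v\in M\}.
\]

$\bullet$ \emph{Mappings.} For $F\colon X\to Y^\infty$, let $\dom F:=F^{-1}(Y)$ and $\epi F:=\{(x,y)\in X\times Y:F(x)\leqq_Ky\}$. We call $F$ \emph{$K$-convex} if $\epi F$ is convex, and \emph{$K$-epi closed} if $\epi F$ is closed. The \emph{conjugate} of $F$ is $F^*(L):=\wsup\{L(x)-F(x):x\in X\}$ for $L\in\LL(X,Y)$, with
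\[
\dom F^*:=\{L:F^*(L)\neq\{+\infty_Y\}\},\qquad
\epi F^*:=\{(L,y)\in\LL(X,Y)\times Y:y\in F^*(L)+K\}.
\]

\subsection{Weak Infima and Weak Lower Bounds}

The first lemma is a form of the basic properties of infimal sets found in \cite{N80,T88}.

\begin{lemma}[Weak lower bounds]\label{lem:order}
Let $N\subset Y^\infty$ with $N\cap Y\neq\emptyset$, and let
\[
B:=\{y\in Y:\ v\not<_Ky\ \text{ for all }v\in N\}.
\]
Then $B-K=B$. If $B=\emptyset$, then $\winf N=\{-\infty_Y\}$. Otherwise,
\[
\winf N=\wmax B\qquad\text{and}\qquad B=\winf N-K.
\]
\end{lemma}

\begin{proof}
The set $B$ is the complement of $(N\cap Y)+\inte K$, so it is closed and $B-K=B$. By the definition of $\winf N$, this set never contains $+\infty_Y$, contains $-\infty_Y$ exactly when $B=\emptyset$, and contains $y\in Y$ exactly when $y\in\wmax B$.

It remains to show that $B\subset\wmax B-K$. Let $y\in B$. By closedness and \eqref{eq:unit}, there is a largest $t\ge0$ with $y+tk\in B$. If $y+tk<_Kb$ for some $b\in B$, then $y+t'k\in b-K\subset B$ for some $t'>t$, which is impossible. So $y+tk\in\wmax B$.
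\end{proof}

\subsection{Linear Minorants and the Open Mapping Theorem}

We use the Hahn--Banach theorem in two standard forms \cite[Theorems 3.2 and 3.6]{R91}. A real-valued sublinear function on a vector space majorizes a linear functional. A continuous linear functional on a subspace of a locally convex space has a continuous linear extension to the whole space. The next lemma is the usual construction of an algebraic subgradient.

\begin{lemma}[Linear minorants]\label{lem:HB}
Let $Z_1$ be a real vector space, and let $\Delta\subset\RR\times Z_1$ be a convex set whose projection on $Z_1$ is absorbing. Assume that $(t,0)\in\Delta$ implies $t\geq0$. Then there is a linear functional $\lambda$ on $Z_1$ with $\lambda(z)\le t$ for all $(t,z)\in\Delta$.
\end{lemma}

\begin{proof}
The set $Q:=\bigcup_{r>0}r\Delta$ is stable under sums and positive multiples, and it projects onto $Z_1$. If $(t,z)$ and $(t',-z)$ lie in $Q$, then $t+t'\ge0$. Hence $p(z):=\inf\{t:(t,z)\in Q\}$ is finite and sublinear on $Z_1$. Take a linear $\lambda\le p$.
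\end{proof}

The last lemma is the Robinson--Ursescu theorem \cite{Rob76,U75}. It is needed only for $(C_5)$.

\begin{lemma}[Open mapping theorem]\label{lem:open}
Let $E$ and $Z_0$ be locally convex Hausdorff spaces, with $E$ complete and first countable and $Z_0$ barreled. Let $\Gamma\subset E\times Z_0$ be a closed convex set whose projection on $Z_0$ is absorbing, and let $(u_0,0)\in\Gamma$. Then, for every neighborhood $U$ of $u_0$, the set
\[
\Gamma(U):=\{z:\ (u,z)\in\Gamma\text{ for some }u\in U\}
\]
is a neighborhood of $0$ in $Z_0$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Conjugates of Perturbation Mappings and Vector Inequalities}

From now on $\Phi\colon X\times Z\to Y^\infty$ is given, $D$ is the projection of $\dom\Phi$ on $Z$, and $Z_0:=\lin D$. As in \cite{DL}, the primal problem is assumed feasible, that is, $0_Z\in D$. Convexity is assumed only where it is stated.

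\subsection{Representation of the Epigraph}

Regard $\Phi^*$ as a mapping on $\LL(X,Y)\times\LL(Z,Y)$, and set
\begin{align*}
\LL_\Phi&:=\{T\in\LL(Z,Y):(L,T)\in\dom\Phi^*\text{ for some }L\},
&\M&:=\bigcup_{T\in\LL_\Phi}\epi\Phi^*(\cdot,T),\\
\LL_\Phi^+&:=\{T\in\LL_\Phi:T(S)\subset K\},
&\M_+&:=\bigcup_{T\in\LL_\Phi^+}\epi\Phi^*(\cdot,T).
\end{align*}
For $L\in\LL(X,Y)$ and $T\in\LL(Z,Y)$, consider the sets of weak lower bounds
\begin{align*}
B^L&:=\{y\in Y:\ \Phi(x,0_Z)-L(x)\not<_Ky,\ \ \forall x\in X\},\\
B^L_T&:=\{y\in Y:\ \Phi(x,z)-L(x)-T(z)\not<_Ky,\ \ \forall (x,z)\in X\times Z\}.
\end{align*}
The corresponding weak infima are $-\Phi(\cdot,0_Z)^*(L)$ and $-\Phi^*(L,T)$. So Lemma \ref{lem:order} gives
\begin{equation}\label{eq:dict}
(L,-y)\in\epi\Phi(\cdot,0_Z)^*\iff y\in B^L,\qquad
(L,-y)\in\epi\Phi^*(\cdot,T)\iff y\in B^L_T,
\end{equation}
and it shows that $T\in\LL_\Phi$ whenever $B^L_T\ne\emptyset$. Taking $z=0_Z$, we obtain weak duality:
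\begin{equation}\label{eq:weak}
B^L_T\subset B^L,\qquad\text{and hence}\qquad \M_+\subset\M\subset\epi\Phi(\cdot,0_Z)^*.
\end{equation}

The regularity conditions, numbered as in \cite{DL}, are the following.

\cond{0}{There is $\tilde x\in X$ with $\Phi(\tilde x,-s)\leqq_K\Phi(\tilde x,0_Z)\in Y$ for all $s\in S$.}
\cond{1}{For each $L\in\LL(X,Y)$ there are $y_L\in Y$ and a neighborhood $V_L$ of $0_Z$ in $Z_0$ such that every $z\in V_L$ admits $x\in X$ with $\Phi(x,z)-L(x)\leqq_Ky_L$.}
\cond{2}{There are $\widehat x\in X$ and $\widehat y\in Y$ with $\Phi(\widehat x,z)\leqq_K\widehat y$ for all $z$ near $0_Z$ in $Z_0$.}
\cond{3}{For some $\widehat x\in X$, the restriction of $\Phi(\widehat x,\cdot)$ to $Z_0$ is finite and continuous at $0_Z$.}
\cond{4}{$\dim Z_0<\infty$ and $0_Z\in\ri D$.}
\cond{5}{$X$ is complete and first countable, $Z_0$ is barreled, $\Phi$ is $K$-epi closed, and $0_Z\in\icr D$.}
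\cond{6}{$\Phi(x,0_Z)\leqq_K\Phi(x,z)$ for all $(x,z)\in\dom\Phi$.}
\cond{7}{$D\cap\inte S\ne\emptyset$, and $\Phi(x,0_Z)\leqq_K\Phi(x,z)$ for all $(x,z)\in\dom\Phi$ with $z\in S$.}

\begin{remark}\label{rem:cond}
Two of these conditions are weaker than their namesakes in \cite{DL}. There, $(C_5)$ also requires $Y$ to be complete and first countable, and $(C_6)$ also requires $\inte D\neq\emptyset$. Moreover, under $(C_6)$ the proof below uses neither $(C_0)$ nor convexity.
\end{remark}

The next theorem contains \cite[Theorems 3.1--3.3]{DL}.

\begin{theorem}[Representation of $\epi\Phi(\cdot,0_Z)^*$]\label{thm:rep}
Let $\Phi$ be $K$-convex and satisfy one of $(C_1)$--$(C_7)$. Then $\epi\Phi(\cdot,0_Z)^*=\M$. If, moreover, one of $(C_0)$, $(C_6)$, $(C_7)$ holds, then $\epi\Phi(\cdot,0_Z)^*=\M_+$.
\end{theorem}

\begin{proof}
Fix $L\in\LL(X,Y)$ and $y\in B^L$. By \eqref{eq:dict} and \eqref{eq:weak}, it suffices to find $T\in\LL(Z,Y)$ with $y\in B^L_T$, and with $T(S)\subset K$ for the second assertion.

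\medskip
\emph{Step 1: reduction to a scalar inequality.} Put
\begin{align*}
\Gamma&:=\{(x,t,z)\in X\times\RR\times Z:\ \Phi(x,z)-L(x)\leqq_Ky+tk\},\\
\Delta&:=\{(t,z):\ (x,t,z)\in\Gamma\text{ for some }x\in X\}.
\end{align*}
The set $\Gamma$ is the preimage of $\epi\Phi$ under the continuous affine map $(x,t,z)\mapsto(x,z,y+L(x)+tk)$, so $\Gamma$ and $\Delta$ are convex. By \eqref{eq:unit}, both have projection $D$ on $Z$. Since $y\in B^L$,
\begin{equation}\label{eq:zero}
(t,0_Z)\in\Delta\ \Longrightarrow\ t\ge0.
\end{equation}
It is enough to find $z^*\in Z^*$ such that
\begin{equation}\label{eq:minor}
z^*(z)\le t,\qquad\forall(t,z)\in\Delta.
\end{equation}
Indeed, let $T:=z^*(\cdot)k$. If $\Phi(x,z)-L(x)-T(z)<_Ky$, then $(z^*(z)-\varepsilon,z)\in\Delta$ for small $\varepsilon>0$, contrary to \eqref{eq:minor}. Thus $y\in B^L_T$. Also, $T(S)\subset K$ whenever $z^*\ge0$ on $S$.

\medskip
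\emph{Step 2: the conditions $(C_1)$--$(C_5)$.} Note that $(C_3)$ implies $(C_2)$ with $\widehat y:=\Phi(\widehat x,0_Z)+k$, and $(C_2)$ implies $(C_1)$ with $y_L:=\widehat y-L(\widehat x)$. Under each of $(C_1)$, $(C_4)$, $(C_5)$, the set $D$ is absorbing in $Z_0$. So Lemma \ref{lem:HB} gives a linear functional $\lambda$ on $Z_0$ with $\lambda(z)\le t$ on $\Delta$. We check that $\lambda$ is continuous, for which an upper bound on a neighborhood of $0_Z$ in $Z_0$ suffices.

$\bullet$ Under $(C_1)$, choose $c\in\RR$ with $y_L\leqq_Ky+ck$. Then $\{c\}\times V_L\subset\Delta$, so $\lambda\le c$ on $V_L$.

$\bullet$ Under $(C_4)$, every linear functional on $Z_0$ is continuous.

$\bullet$ Under $(C_5)$, the set $\Gamma$ is closed. Pick $(x_0,t_0,0_Z)\in\Gamma$ and let $U:=X\times(-\infty,t_0+1)$. Then $\lambda\le t_0+1$ on $\Gamma(U)$, which is a neighborhood of $0_Z$ in $Z_0$ by Lemma \ref{lem:open} with $E:=X\times\RR$.

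Any extension $z^*\in Z^*$ of $\lambda$ now satisfies \eqref{eq:minor}. If $(C_0)$ also holds, choose $\tilde t$ with $(\tilde x,\tilde t,0_Z)\in\Gamma$. For $s\in S$ and $r>0$ we have $(\tilde x,\tilde t,-rs)\in\Gamma$, so $-rz^*(s)\le\tilde t$. Letting $r\to+\infty$ gives $z^*(s)\ge0$.

\medskip
\emph{Step 3: the conditions $(C_6)$ and $(C_7)$.} Under $(C_6)$, $(t,z)\in\Delta$ implies $(t,0_Z)\in\Delta$. By \eqref{eq:zero}, we may take $z^*=0$.

Under $(C_7)$, the same implication holds for $z\in S$, so the convex set $\Delta-(\{0\}\times S)$ still satisfies \eqref{eq:zero}. Pick $(t_0,s_0)\in\Delta$ with $s_0\in\inte S$. The enlarged set contains $\Delta$ and $\{t_0\}\times(s_0-S)$, and $s_0-S$ is a neighborhood of $0_Z$ in $Z$. Hence Lemma \ref{lem:HB} gives a linear functional $z^*$ on $Z$ that satisfies \eqref{eq:minor} and is at most $t_0$ on $s_0-S$. This bound makes $z^*$ continuous and, since $S$ is a cone, nonnegative on $S$.
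\end{proof}

\begin{remark}
Taking a preimage of $\epi\Phi$ preserves closedness and replaces $Y$ by $\RR$, which is why $(C_5)$ needs no assumption on $Y$. Composing $\Phi$ with a positive functional on $Y$ does not preserve closedness. A standard example, with $K=\RR^2_+$, is the mapping equal to $(x,1/x)$ for $x>0$ and to $+\infty_Y$ for $x\le0$. It is $K$-convex and $K$-epi closed, but its first coordinate is not lower semicontinuous.
\end{remark}

\subsection{Vector Farkas Lemmas}

Let $\emptyset\ne\V\subset\LL(X,Y)$, and consider the statements

\smallskip
(a) $\epi\Phi(\cdot,0_Z)^*\cap(\V\times Y)=\M\cap(\V\times Y)$,

(b) $\epi\Phi(\cdot,0_Z)^*\cap(\V\times Y)=\M_+\cap(\V\times Y)$.

\smallskip\noindent
Together with Theorem \ref{thm:rep}, the following reformulation gives \cite[Theorems 3.4--3.6]{DL}.

\begin{theorem}[$\V$-stable vector Farkas lemma]
Statement {\rm(a)} holds if and only if, for every $(L,y)\in\V\times Y$, the following are equivalent:

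\smallskip
$(\alpha)$ $\Phi(x,0_Z)-L(x)+y\notin-\inte K$ for all $x\in X$;

$(\beta)$ for some $T\in\LL_\Phi$, $\ \Phi(x,z)-L(x)-T(z)+y\notin-\inte K$ for all $(x,z)\in X\times Z$.

\smallskip\noindent
The same is true of {\rm(b)}, with $\LL_\Phi^+$ in place of $\LL_\Phi$.
\end{theorem}

\begin{proof}
Assertion $(\alpha)$ says that $-y\in B^L$, and $(\beta)$ says that $-y\in B^L_T$ for some admissible $T$. Apply \eqref{eq:dict}.
\end{proof}

\section{Stable Strong Duality for General Vector Problems}

Let $\T:=\LL_\Phi$ for the dual problem $({\rm D}^L)$, and $\T:=\LL_\Phi^+$ for the loose dual problem $({\rm D}^L_\ell)$. \emph{Strong duality} between $({\rm P}^L)$ and the problem in question means that
\begin{equation}\label{eq:strong}
\winf({\rm P}^L)=\wmax M^L,\qquad\text{where}\quad M^L:=\{-\infty_Y\}\cup\bigcup_{T\in\T}\big(-\Phi^*(L,T)\big).
\end{equation}
If \eqref{eq:strong} holds for all $L\in\V$, we speak of \emph{$\V$-stable strong duality} for $({\rm P})$--$({\rm D})$ or $({\rm P})$--$({\rm D}_\ell)$, respectively. \emph{Stable strong duality} is the case $\V=\LL(X,Y)$.

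\begin{remark}
When $\T\ne\emptyset$, adjoining $-\infty_Y$ does not change the weak maximum, so \eqref{eq:strong} is the definition in \cite{DL}. When $\T=\emptyset$, it gives the infeasible dual problem the usual value $\{-\infty_Y\}$. This convention is tacit in the proof of \cite[Theorem 4.2]{DL}, and it is needed. For instance, if $Y=\RR$ and $\Phi(x,z)=f(x)$ with $f$ linear and discontinuous, then $(C_2)$ holds, $\LL_\Phi=\emptyset$, and $\winf({\rm P}^L)=\{-\infty\}$ for all $L$.
\end{remark}

\begin{theorem}[Characterization of stable strong duality]\label{thm:char}
Let $\Phi$ be any perturbation mapping with $0_Z\in D$. Then {\rm(a)} is equivalent to $\V$-stable strong duality for $({\rm P})$--$({\rm D})$, and {\rm(b)} is equivalent to $\V$-stable strong duality for $({\rm P})$--$({\rm D}_\ell)$.
\end{theorem}

\begin{proof}
Fix $L\in\V$. By \eqref{eq:dict}, it suffices to show that \eqref{eq:strong} is equivalent to
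\begin{equation}\label{eq:cover}
B^L=\bigcup_{T\in\T}B^L_T.
\end{equation}
Put $W:=\winf({\rm P}^L)$. Lemma \ref{lem:order} and \eqref{eq:weak} give
\begin{equation}\label{eq:M}
M^L=\{-\infty_Y\}\cup\bigcup_{T\in\T}\wmax B^L_T\ \subset\ \{-\infty_Y\}\cup B^L.
\end{equation}
If $B^L=\emptyset$, then $W=M^L=\{-\infty_Y\}$, and both \eqref{eq:strong} and \eqref{eq:cover} hold. Otherwise, $W=\wmax B^L$ and $B^L=W-K$. In particular, $\emptyset\neq W\subset Y$.

\smallskip
$[\eqref{eq:strong}\Rightarrow\eqref{eq:cover}]$ By \eqref{eq:M}, $W\subset\bigcup_{T\in\T}B^L_T$. Since $B^L_T-K=B^L_T$, this union contains $W-K=B^L$. The reverse inclusion is \eqref{eq:weak}.

\smallskip
$[\eqref{eq:cover}\Rightarrow\eqref{eq:strong}]$ Each $w\in W$ belongs to some $B^L_T$ with $T\in\T$. Being weakly maximal in $B^L$, it is weakly maximal in this subset. By \eqref{eq:M}, it therefore lies in $M^L$ and is weakly maximal there. So $W\subset\wmax M^L$.

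Now let $v\in M^L\setminus W$. By \eqref{eq:M}, $v<_Kb$ for some $b\in B^L=W-K$. Hence $v<_Kw$ for some $w\in W\subset M^L$, and so $v\notin\wmax M^L$.
\end{proof}

\begin{theorem}[Stable strong duality]\label{thm:dual}
Let $\Phi$ be $K$-convex and satisfy one of $(C_1)$--$(C_7)$. Then stable strong duality holds for $({\rm P})$--$({\rm D})$. If, moreover, one of $(C_0)$, $(C_6)$, $(C_7)$ holds, then it also holds for $({\rm P})$--$({\rm D}_\ell)$.
\end{theorem}

\begin{proof}
Combine Theorems \ref{thm:rep} and \ref{thm:char}.
\end{proof}

Theorem \ref{thm:char} with $\V=\LL(X,Y)$ is \cite[Theorem 4.2]{DL}, and Theorem \ref{thm:dual} contains \cite[Theorems 4.3 and 4.4]{DL}. These are the statements from which Lagrange and Fenchel--Lagrange duality for composite and cone-constrained problems are derived in \cite[Sections 5 and 6]{DL}.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:open} (Open mapping theorem)}

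This is the classical method of successive approximations; compare \cite{U75} and \cite[Section 1.3]{Z02}. After a translation, $u_0=0$. Choose a base $U_1\supset U_2\supset\cdots$ of closed convex symmetric neighborhoods of $0$ in $E$, with $U_1\subset U$. If $(u,z)\in\Gamma$, then $\varepsilon z\in\Gamma(U_n)$ for all small $\varepsilon\ge0$. So the convex set $\Gamma(U_n)$ is absorbing, and its closure $W_n$ in the barreled space $Z_0$ is a neighborhood of $0$. We show that $\frac12W_1\subset\Gamma(U_1)$.

Let $w_1\in W_1$. Given $w_n\in W_n$, choose $(u_n,z_n)\in\Gamma$ with $u_n\in U_n$ and with $z_n$ so close to $w_n$ that $w_{n+1}:=2(w_n-z_n)\in W_{n+1}$. Then
\[
\tfrac12w_1=\sum_{j=1}^n2^{-j}z_j+2^{-n-1}w_{n+1}.
\]
The sums $\sigma_n:=\sum_{j=1}^n2^{-j}u_j$ satisfy $\sigma_m-\sigma_n\in U_{n+1}$ for $m>n\ge0$, so they converge to some $\bar u\in U_1$. For any $(u,z)\in\Gamma$ with $u\in U_{n+1}$, the point
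\[
\sum_{j=1}^n2^{-j}(u_j,z_j)+2^{-n-1}(u,z)
=\Big(\sigma_n+2^{-n-1}u,\ \ \tfrac12w_1+2^{-n-1}(z-w_{n+1})\Big)
\]
belongs to $\Gamma$, because $\Gamma$ is convex and contains the origin. By taking first $n$ large, and then $z\in\Gamma(U_{n+1})$ close to $w_{n+1}$, we place this point in any given neighborhood of $(\bar u,\frac12w_1)$. As $\Gamma$ is closed, $(\bar u,\frac12w_1)\in\Gamma$. \qed

\end{document}
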